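# LINEAR MATROID PARITY BELOW MATRIX MULTIPLICATION TIME FOR SPARSE MATRICES

Claude

*Autonomous unpublished manuscript*

Consider linear matroid parity for an $n\times m$ matrix of rank $n$ with $N\ge m$ nonzero entries. This paper gives a Monte Carlo algorithm that finds a maximum matching in $\tilde O(nN+n^{3/2}N^{3/4})$ field operations, without fast matrix multiplication. For $N=O(n)$ this is $\tilde O(n^{9/4})$; the earlier bounds are $O(n^3)$, or $O(n^\omega)$ with fast matrix multiplication. A variant uses $\tilde O(nN+n^2N^{(\omega-2)/(\omega-1)})$ operations. For every matrix multiplication exponent $\omega>2$, this is polynomially less than $n^\omega$ when $N\le n^{\omega-1-\varepsilon}$. Nothing is gained on general dense matrices.

## 1. Introduction

Let $A$ be an $n\times m$ matrix of rank $n$ over a field $F$, with its columns grouped into *pairs* $\{b_i,c_i\}$. A *matching* is a set of pairs whose columns are linearly independent. It is a *parity base* if it has $n$ columns. The *linear matroid parity problem* asks for a matching with the most pairs. Let $N$ be the number of nonzero entries of $A$. We assume no column is zero, so $n\le m\le N\le mn$. Instances derived from graphs typically have $N=O(m)$.

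Lovász [21] showed that the problem is solvable in polynomial time. Gabow and Stallmann [7] obtained time $O(mn^3)$, or $O(mn^\omega)$ with fast matrix multiplication. Hamada and Iwata [11] recently lowered these deterministic bounds to $O(mn^2\log n)$ and $O(mn^2)$. The randomized algorithms of Cheung, Lau and Leung [4], which extend Harvey's work on matroid intersection [12], take time $O(mn^2)$ and $O(mn^{\omega-1})$. Faster methods are known when the optimum is small [3], for graphic matroids [7, 25], and for approximate intersection [24].

For general linear matroids with a large optimum, none of these bounds is below $n^\omega$, even if $N=O(n)$. The *size* of a maximum matching is easier to find: it is the rank of a random matrix [20], which Wiedemann's method computes in time $\tilde O(nN)$ [14, 27]. The difficulty lies in finding the matching.

This paper gives two Monte Carlo algorithms that find it (Theorem 5.1). Put $\theta=(\omega-2)/(\omega-1)$.

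| | previous bound [4] | this paper | for $N=O(n)$ |
|---|---|---|---|
| classical matrix multiplication | $O(mn^2)$ | $\tilde O(nN+n^{3/2}N^{3/4})$ | $n^3\to n^{9/4}$ |
| fast matrix multiplication | $O(mn^{\omega-1})$ | $\tilde O(nN+n^2N^{\theta})$ | $n^\omega\to n^{2+\theta}$ |

The comparison rests on the identities $n^{3/2}N^{3/4}=(nN)^{3/4}(n^3)^{1/4}$ and $n^2N^\theta=(nN)^\theta(n^\omega)^{1-\theta}$. The first bound is polynomially below $mn^2$ whenever $N\le mn^{1-\varepsilon}$. The second is polynomially below $mn^{\omega-1}$ whenever $N\le mn^{\omega-2-\varepsilon}$, and below $n^\omega$ whenever $N\le n^{\omega-1-\varepsilon}$.

For $N=O(n)$ the first algorithm beats $n^{2.372}$ (see [1]) with only classical matrix multiplication. Under that restriction it is also faster than the $\tilde O(n^{5/2})$ method for inverting a sparse matrix ([6]; see [2] for bounds that use fast multiplication). As in [7], field operations have unit cost. We do not improve the deterministic bounds, or the bounds for general dense matrices.

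Both algorithms mark some pairs and examine the parity bases with fewest marks. Karp, Upfal and Wigderson [16] used such 0–1 weights for graph matching. Lemma 2.2 is the threshold argument of Mulmuley, Vazirani and Vazirani [22], and reading optimal elements from derivatives is as in [5]. The main point here is that the number of marks that cannot be avoided governs both the cost of a step and the progress it makes. The resulting trade-off resembles the square-root bound for parallel search [17], and its proof uses the symmetry argument of [8]. The linear algebra comes from [6, 15], and the search in procedure Local is a Wong sequence (compare [13]).

Section 2 discusses marks, and Section 3 states the algorithms. Correctness is proved in Section 4 and the time bounds in Section 5. We first fix some conventions.

The notation $\tilde O$ hides powers of $\log m$. The constant $\omega\in(2,3]$ is any exponent achieved by a matrix multiplication algorithm. Fast polynomial arithmetic [9] is used throughout.

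*Random scalars* are drawn independently and uniformly from a set $\Omega\subseteq F$ of size $m^{O(1)}$. A finite field that is too small is replaced by an extension, at polylogarithmic cost. *With high probability* (w.h.p.) means with failure probability at most $m^{-c}$, for any prescribed constant $c$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $m^{O(1)}$ is w.h.p. nonzero at random scalars.

Write $b\wedge c=bc^T-cb^T$. For a nonsingular alternating matrix $Y$, and $X$ with an even number of columns, we use the standard identities

$$\operatorname{Pf}(Y+\alpha\, b\wedge c)=(1+\alpha\,c^TY^{-1}b)\operatorname{Pf}Y,\tag{1}$$

$$\operatorname{Pf}\begin{pmatrix}Y&X\\-X^T&0\end{pmatrix}=\operatorname{Pf}Y\cdot\operatorname{Pf}(X^TY^{-1}X).\tag{2}$$

## 2. Marks

We begin by reducing the problem to finding a parity base. We then show how marks decide pairs, and express the decisions algebraically.

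A *condenser* with $r$ rows is a matrix whose $(a,j)$ entry is $\alpha_j^{a-1}y_j$, where the $\alpha_j$ are distinct and the $y_j$ are random scalars. It and its transpose can be applied to a vector in nearly linear time [9].

**Lemma 2.1.** *If $X$ consists of $r$ independent columns and $L$ is a condenser with $r$ rows, then w.h.p. $LX$ is nonsingular.*

**Proof.** By the Cauchy–Binet formula, the coefficient of $\prod_{j\in S}y_j$ in $\det LX$ is a nonzero Vandermonde determinant times the minor of $X$ on rows $S$. Some such minor is nonzero. ∎

Lovász [20] showed that for indeterminates $x_i$, the matrix $\sum x_i\,b_i\wedge c_i$ has rank $2\nu$, where $\nu$ is the number of pairs in a maximum matching. For even $n$ its Pfaffian has one term for each parity base $B$, a nonzero multiple of $\prod_{i\in B}x_i$.

We compute $\nu$ from a random substitution and replace $A$ by $LA$, where $L$ is a condenser with $2\nu$ rows. By Lemma 2.1, w.h.p. $LA$ has a parity base. Any such base is a maximum matching of $A$.

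So from now on $A$ has a parity base and $n\ge2$. It need not be sparse any longer, but the product of $A$ or $A^T$ with a vector costs $\tilde O(N)$. The algorithms use $A$ in no other way.

**Definition 2.1.** A *state* consists of disjoint sets $C$ of *chosen* pairs and $U$ of *undecided* pairs, such that some parity base $B$ has $C\subseteq B\subseteq C\cup U$. Such bases are *admissible*. For a set $T\subseteq U$ of *marked* pairs, $\mu(T)$ is the minimum of $|B\cap T|$ over admissible $B$. The bases attaining it are *best* for $T$. The set $\mathrm{forced}(T)$ consists of the pairs of $U-T$ that lie in every best base.

To *fix* $T$, move to $C$ every undecided pair that is in all best bases, and discard every undecided pair that is in none. The best bases remain admissible, so the result is a state.

**Lemma 2.2.** *Let $i\in U-T$.*

(i) *If $i\in\mathrm{forced}(T)$, then $\mu(T+i)=\mu(T)+1$.*

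(ii) *Otherwise $\mu(T+i)=\mu(T)$, and $i$ is in no best base for $T+i$.*

**Proof.** Marking $i$ adds one mark to the bases containing $i$ and none to the others. In case (i) every base with $\mu(T)$ marks gains one. In case (ii) some such base does not, while every base containing $i$ now has more than $\mu(T)$ marks. ∎

**Corollary 2.1.** *Let $T$ be a uniformly random subset of $G\subseteq U$. Fixing $T$ decides any given pair of $G$ with probability at least $1/2$.*

**Proof.** Condition on $T-i$. If $i\in\mathrm{forced}(T-i)$, then $i$ is chosen when it is unmarked. Otherwise it is discarded when it is marked. ∎

**Definition 2.2.** Put $\xi_i=tx_i$ for $i\in T$, and $\xi_i=x_i$ for $i\in U-T$. Let $A_C$ consist of the columns of the chosen pairs. The *pencil* of $T$ is

$$\Phi(t)=\Phi_0+t\Phi_1=\begin{pmatrix}\sum_{i\in U}\xi_i\,b_i\wedge c_i&A_C\\-A_C^T&0\end{pmatrix}.$$

Its order is $n'\le2n$, and we pad $b_i,c_i$ with zeros to this length. Put $Y=\Phi(1)$. The *share* of $i\in U$ is $p_i(t)=\xi_i\,c_i^T\Phi(t)^{-1}b_i$.

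In coordinates where the columns of $A_C$ are unit vectors, $\operatorname{Pf}\Phi$ reduces to Lovász's Pfaffian for the instance taken modulo those columns. Hence

$$\operatorname{Pf}\Phi(t)=\sum_{B\text{ admissible}}d_B\,x^B\,t^{|B\cap T|},\qquad x^B=\prod_{i\in B-C}x_i,\tag{3}$$

for nonzero constants $d_B$.

**Lemma 2.3.** *For random scalars $x_i$ the following hold w.h.p. The matrix $Y$ is nonsingular, and $\det\Phi(t)$ vanishes at $0$ to order exactly $2\mu(T)$. No share has a pole at $0$. Pair $i$ is in no best base if and only if $p_i(0)=0$, and in all best bases if and only if $p_i(0)=1$.*

**Proof.** By (1), $p_i$ is the part of the sum (3) with $i\in B$, divided by the whole sum. Write the coefficient of $t^{\mu(T)}$ in (3) as $g+g'$, where $g$ collects the best bases containing $i$. Distinct bases give distinct monomials. So w.h.p. $\operatorname{Pf}Y$ and $g+g'$ are nonzero, and each of $g,g'$ is nonzero unless it is an empty sum. Finally $p_i(0)=g/(g+g')$. ∎

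## 3. The algorithm

We describe the algorithm informally before stating it in Figure 3.1.

To fix $T$ we need the numbers $p_i(0)$. Procedure Local finds them by constructing a subspace of dimension $2\mu(T)$ that accounts for the singularity of $\Phi$ at $0$. It runs in time $\tilde O(nN)$ provided $\mu(T)$ is at most $k\approx\sqrt N$. Marking only $k$ pairs would guarantee this, but might decide only about $k$ pairs.

The main routine marks many more pairs, in random order. By Lemma 2.2, $\mu$ grows only when a mark falls on a forced pair. Suppose there are $u$ undecided pairs and we try to mark $J$ of them. If $\mu$ stays below $k$, then typically most marked pairs are discarded. If it reaches $k$, then typically about $ku/J$ pairs are forced, and these are chosen. For $u\approx n$ and $J\approx\sqrt{nk}$, both cases decide about $\sqrt{nk}$ pairs.

Procedure Global finds the numbers $p_i(0)$ for any value of $\mu(T)$, by reconstructing each share from its poles. It uses the change of variable

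$$M(z)=(z+1)\,\Phi\!\left(\frac z{z+1}\right)=zY+\Phi_0.$$

Put $\eta_i=x_iz$ for marked $i$ and $\eta_i=x_i(z+1)$ for unmarked $i$.

**main routine**

1. Set $C\leftarrow\emptyset$, $U\leftarrow$ all pairs, $k\leftarrow\min(n,\lceil\sqrt N\rceil)$ and $s\leftarrow\max(2,\lceil\sqrt{n/k}\,\rceil)$.
2. **While** $|U|\ge64ks$, do the following *round*.
   - Order $U$ at random, and let $T_a$ consist of its first $a$ pairs.
   - Draw $j\in\{1,\dots,\lfloor|U|/s\rfloor\}$ and $h\in\{0,\dots,k-1\}$, uniformly and independently.
   - By binary search with Local$(T_a,h)$, find the largest $l\le j$ with $\mu(T_l)\le h$.
   - Fix $T_l$, using Local$(T_l,k)$.
3. Split $U$ into at most $64s$ groups of at most $k$ pairs. For each group $G$, repeat $\lceil3\log_2m\rceil$ times: fix a uniformly random subset $T$ of $G\cap U$, using Local$(T,k)$.
4. **Return** $C$.

**procedure** Local$(T,h)$

1. Draw the $x_i$ and compute $d=\dim\ker\Phi_0$.
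2. Draw a condenser $L$ with $d$ rows, and let $\Gamma=(\Phi_0+L^TL)^{-1}$.
3. Start a list with the columns of $\Gamma L^T$. If at any time the list would have more than $2h$ vectors, **return** "$\mu(T)>h$".
4. Scan the vectors $v$ of the list in order, including those appended. Look for a vector $y$, equal to $v$ plus a combination of earlier vectors, such that $\Phi_1y$ is orthogonal to the first $d$ vectors. If there is one, append $\Gamma\Phi_1y$.
5. Let $X$ have the list as its columns. Put
$$R=X(X^T\Phi_1X)^{-1}X^T,\qquad R_0=(I-R\Phi_1)\,\Gamma\,(I-\Phi_1R).$$
6. **Return** $x_ic_i^TRb_i$ for $i\in T$, and $x_ic_i^TR_0b_i$ for $i\in U-T$.

**procedure** Global$(T)$

1. Draw the $x_i$ and random vectors $v_1,v_2$. Compute $y_1=M^{-1}v_1$, $y_2=M^{-1}v_2$ and $\gamma=v_2^Ty_1$ over $F(z)$.
2. Let $f$ be the denominator of $\gamma$ in lowest terms, with all factors $z$ and $z+1$ removed.
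3. If $f$ is constant, put $a_i=0$. Otherwise put $a_i=fg_i\bmod f$, where
$$g_i=\eta_i\big((b_i^Ty_1)(c_i^Ty_2)-(c_i^Ty_1)(b_i^Ty_2)\big)/\gamma.$$
4. **Return** $x_ic_i^TY^{-1}b_i+a_i(0)/f(0)$ for $i\in U$.

*Fig. 3.1. The algorithm*

The matrices $\Gamma$, $R$ and $R_0$ are never written out. If the list is empty, $R=0$. In Global, a fraction is taken modulo $f$ by reducing it to lowest terms and inverting its denominator modulo $f$.

The *variant* for fast matrix multiplication replaces steps 2 and 3 of the main routine. It repeats $\lceil3\log_2m\rceil$ times: fix a uniformly random subset $T$ of $U$, using Global$(T)$.

## 4. Correctness

The task is to show that both procedures return the numbers $p_i(0)$. Lemmas 4.1–4.3 treat Local, and Lemmas 4.4–4.5 treat Global. We assume throughout that the conclusions of Lemma 2.3 hold.

**Lemma 4.1.** *W.h.p. $\Gamma$ exists, $\Phi_0\Gamma\Phi_0=\Phi_0$, and the columns of $\Gamma L^T$ are a basis of $\ker\Phi_0$.*

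**Proof.** Let the columns of $K$ be a basis of $\ker\Phi_0$. Then $K^T\Phi_0=0$, and $LK$ is nonsingular by Lemma 2.1.

Suppose $(\Phi_0+L^TL)v=w$ with $w\in\operatorname{im}\Phi_0$. Multiplying by $K^T$ gives $Lv=0$, so $\Phi_0v=w$. If $w=0$, then $v\in\ker\Phi_0\cap\ker L=0$. Thus $\Gamma$ exists, and $\Phi_0\Gamma w=w$ for all $w\in\operatorname{im}\Phi_0$. Finally $(\Phi_0+L^TL)K=L^T(LK)$, so $\Gamma L^T=K(LK)^{-1}$. ∎

Put $P=Y^{-1}\Phi_0$, so that $\Phi_0=YP$ and $\Phi_1=Y(I-P)$. The whole space is the direct sum of the $P$-invariant subspaces $W=\ker P^{n'}$ and $W'=\operatorname{im}P^{n'}$. The map $P$ is nilpotent on $W$ and invertible on $W'$.

Since $\Phi(t)=Y(P+t(I-P))$, Lemma 2.3 gives $\dim W=2\mu(T)$. On $W$ the map $\Phi_1$ is injective, the map $S=(I-P)^{-1}P$ is defined and nilpotent, and $\Phi_0=\Phi_1S$.

**Lemma 4.2.** *The vectors in the list are always independent and in $W$. If the scan finishes, they span $W$. Hence Local returns "$\mu(T)>h$" exactly when this is true.*

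**Proof.** The initial vectors lie in $\ker P\subseteq W$. The test in step 4 says that $\Phi_1y\in\operatorname{im}\Phi_0$. So the appended vector $y'$ satisfies $\Phi_0y'=\Phi_1y$, that is, $Py'=(I-P)y$. By induction $y\in W$, and hence $y'\in W$.

The vectors $y$ are independent, because their expansions in the list end at different positions. Their images under $\Phi_1$ are therefore independent, and these are the images of the appended vectors under $\Phi_0$. Thus the appended vectors are independent modulo $\ker\Phi_0$.

Suppose the scan finishes, and let $\mathcal X$ be the span of the list. The vectors $y$ span $\{y\in\mathcal X:\Phi_1y\in\operatorname{im}\Phi_0\}$, since one was taken for every position at which a member of this space can end. Consequently $\Phi_0v\in\Phi_1\mathcal X$ implies $v\in\mathcal X$. In particular, for $v\in W$, $Sv\in\mathcal X$ implies $v\in\mathcal X$. As $S$ is nilpotent, $W\subseteq\mathcal X$. ∎

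**Lemma 4.3.** *In the Laurent expansion of $\Phi(t)^{-1}$ at $0$, the coefficient of $t^{-1}$ is $R$ and the constant term is $R_0$. Hence step 6 returns the numbers $p_i(0)$.*

**Proof.** Let the columns of $X'$ be a basis of $W'$. Since $P^TY=YP$, the spaces $W$ and $W'$ are orthogonal with respect to $Y$. Being $P$-invariant, they are also orthogonal with respect to $\Phi_0$ and $\Phi_1$. Therefore

$$\Phi^{-1}=X(X^T\Phi X)^{-1}X^T+X'(X'^T\Phi X')^{-1}X'^T.$$

Writing $S$ in the basis $X$, we have $X^T\Phi X=(X^T\Phi_1X)(tI+S)$. So the first term involves only negative powers of $t$, and its coefficient of $t^{-1}$ is $R$.

The second term has no pole at $0$, where its value is $R'=X'(X'^T\Phi_0X')^{-1}X'^T$. Comparing constant terms in $\Phi^{-1}\Phi=\Phi\Phi^{-1}=I$ gives $R'\Phi_0=I-R\Phi_1$ and $\Phi_0R'=I-\Phi_1R$. Thus

$$R'=R'\Phi_0R'=R'\Phi_0\Gamma\Phi_0R'=R_0.\qquad∎$$

We turn to Global. Let $\mu=\mu(T)$, and let $\mu'$ be the largest number of marks in an admissible base. Define

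$$\varphi(z)=\sum_{B\text{ admissible}}d_B\,x^B\,z^{|B\cap T|-\mu}(z+1)^{\mu'-|B\cap T|},$$

and let $\varphi_i$ be the part of this sum with $i\in B$. By (3), $\operatorname{Pf}M$ is $\varphi$ times powers of $z$ and $z+1$. Also

$$p_i\!\left(\frac z{z+1}\right)=\eta_i\,c_i^TM^{-1}b_i=\frac{\varphi_i}{\varphi}.\tag{4}$$

W.h.p. $\varphi$ has degree $\mu'-\mu$ and does not vanish at $0$ or $-1$.

**Lemma 4.4.** *W.h.p. the polynomial $\gamma\operatorname{Pf}M$ is coprime to $\varphi$. Hence $f$ is a scalar multiple of $\varphi$.*

**Proof.** Assume $\mu'>\mu$, since otherwise $\varphi$ is constant. First let the $x_i$ be indeterminates. Suppose an irreducible $g\in F[x,z]$ of positive degree in $z$ divides $\varphi$ and every $\varphi_i$.

If $g$ involves no $x_i$, it divides the coefficient of every $x^B$ in $\varphi$. This is impossible, since one such coefficient is a constant times a power of $z$, and another a constant times a power of $z+1$.

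If $g$ involves $x_i$, note that it divides $\varphi-\varphi_i$, which does not involve $x_i$. So $\varphi=\varphi_i$, and this is $x_i$ times a polynomial free of $x_i$. Then $g$ is a scalar multiple of $x_i$, again a contradiction.

It follows that for new indeterminates $\zeta_i$, the resultant in $z$ of $\varphi$ and $\sum\zeta_i\varphi_i$ is nonzero. Its degree in $x$ is $O(n^2)$. So for random $x$, w.h.p. every root $\rho$ of $\varphi$ has $\varphi_i(\rho)\ne0$ for some $i$.

The matrix $(\operatorname{Pf}M)M^{-1}$ has polynomial entries by (2). By (4) it is nonzero at $\rho$, because $\rho\ne0,-1$. Hence w.h.p. $\gamma\operatorname{Pf}M=v_2^T(\operatorname{Pf}M)M^{-1}v_1$ is nonzero at each of the at most $n$ roots $\rho$. ∎

**Lemma 4.5.** *W.h.p. Global returns the numbers $p_i(0)$.*

**Proof.** Let $q_i$ be the function in (4). Its value at infinity is $x_ic_i^TY^{-1}b_i$, and by Lemma 4.4 $fq_i$ is a polynomial. So

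$$q_i=x_ic_i^TY^{-1}b_i+\frac{fq_i\bmod f}{f}.$$

Since $q_i(0)=p_i(0)$, it suffices to show that $q_i-g_i$ has no pole at a root of $f$.

Write $\langle u,v\rangle=v^TM^{-1}u$. By (2), applied to the four columns $v_1,v_2,b_i,c_i$,

$$\big(\gamma\langle b_i,c_i\rangle-\langle v_1,b_i\rangle\langle v_2,c_i\rangle+\langle v_1,c_i\rangle\langle v_2,b_i\rangle\big)\operatorname{Pf}M$$

is a polynomial. Multiplying it by $\eta_i/(\gamma\operatorname{Pf}M)$ gives $q_i-g_i$. Lemma 4.4 completes the proof. ∎

**Corollary 4.1.** *W.h.p. each fixing step is performed correctly. If all are, and $U$ becomes empty, then $C$ is a parity base.* ∎

## 5. Efficiency

We first count the procedure calls and then bound the cost of each.

**Lemma 5.1.** *Assume the procedures answer correctly. With probability at least $1-1/(2m)$, the main routine makes $O(s\log^2m)$ calls to Local and ends with $U$ empty. With the same probability the variant ends with $U$ empty.*

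**Proof.** Consider a round. Put $u=|U|$ and $J=\lfloor u/s\rfloor$, so $64k\le J\le u/2$. Let $\pi_a$ be the $a$th pair in the random order. Call $a$ a *jump* if $\pi_a\in\mathrm{forced}(T_{a-1})$. By Lemma 2.2, $\mu(T_a)$ is the number of jumps up to $a$. We bound the probabilities of three bad events.

(i) *$l<j$ and $|\mathrm{forced}(T_l)|\le ks/8$.* In this event some $a<J$ has $|\mathrm{forced}(T_a)|\le ks/8$, a jump at $a+1$, and $h=\mu(T_a)$. Given $T_a$, the pair $\pi_{a+1}$ is uniform among at least $u/2$ pairs, and $h$ is independent of it. So the probability is at most

$$J\cdot\frac{ks/8}{u/2}\cdot\frac1k\le\frac14.$$

(ii) *$l=j$ and more than $8k$ pairs of $T_j$ are not discarded.* Let $\sigma_a$ be the number of $i\in T_a$ with $i\in\mathrm{forced}(T_a-i)$. By Lemma 2.2(ii), fixing $T_a$ discards all its other pairs. Given the set $T_a$, its last pair is uniform in it, so $a$ is a jump with probability $\sigma_a/a$. The event $l=j$ means $\mu(T_j)\le h$, which does not depend on the order within $T_j$. Hence

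$$\mathbf E[\sigma_j\mathbf 1_{l=j}]=\sum_{a=1}^J\frac aJ\Pr[a\text{ is a jump and }\mu(T_a)\le h]\le k,$$

because at most $h$ jumps $a$ have $\mu(T_a)\le h$. By Markov's inequality the event has probability at most $1/8$.

(iii) *$j\le J/4$.* This has probability at most $1/4$.

So, whatever happened earlier, the round avoids all three events with probability at least $3/8$. It then either chooses more than $ks/8$ pairs, or discards at least $J/4-8k\ge J/8\ge u/(16s)$ pairs.

The first outcome occurs at most $4n/(ks)\le4s$ times, since $|C|\le n/2$. The second occurs $O(s\log m)$ times. By a Chernoff bound there are $O(s\log m)$ rounds, except with probability $1/(4m)$. Each round makes $O(\log m)$ calls.

Step 3 makes $O(s\log m)$ calls. By Corollary 2.1 it leaves a given pair undecided with probability at most $m^{-3}$, and so leaves some pair undecided with probability at most $1/(4m)$. The same estimate applies to the variant. ∎

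We need five known results. A *product* means a matrix–vector product.

**(a)** [14] The rank of a matrix of order $n$ can be found w.h.p. with $O(n)$ products and $\tilde O(n^2)$ other operations.

**(b)** [6, Section 2] Let $\Psi$ have order $rk$ and nonzero leading minors of orders $k,2k,\dots,rk$. Let $D=\operatorname{diag}(\delta_1I_k,\dots,\delta_rI_k)$ for indeterminates $\delta_j$, and let $E$ be a stack of $r$ copies of $I_k$. Then $[E,ZE,\dots,Z^{r-1}E]$ is nonsingular for $Z=D\Psi D$.

**(c)** ([10, 18]; see [6, Section 3]) Let $H$ be a nonsingular block Hankel matrix of order $rk$ with $k\times k$ blocks. After $\tilde O(rk^\omega)$ preprocessing, $H^{-1}$ can be applied to one vector in time $\tilde O(rk^2)$, and to $k$ vectors in time $\tilde O(rk^\omega)$.

**(d)** ([15, Section 2] and [26], with the algorithm of [10]) Let $Z$ have order $n$, let $V,V'$ be random $n\times k$ matrices with $k\le n$, and put $\delta=\lceil n/k\rceil$. From the first $O(\delta)$ matrices $V'^TZ^jV$ one can w.h.p. compute, in time $\tilde O(\delta k^\omega)$, a nonsingular $k\times k$ matrix $Q=\sum_{j\le\delta}Q_jz^j$ with $\sum_jZ^jVQ_j=0$.

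**(e)** ([23]; see also [19]) Let $Q$ be a nonsingular $k\times k$ polynomial matrix of degree at most $\delta$, and $v$ a constant vector. Then $Q^{-1}v$ can be computed w.h.p. in time $\tilde O(\delta k^\omega)$, as polynomials of degree at most $k\delta$ over a common denominator of degree at most $k\delta$.

The next lemma puts the method of [6] into the form we use.

**Lemma 5.2.** *Let $\Psi$ be nonsingular of order $n'$, and suppose products with $\Psi$ and $\Psi^T$ cost $\tilde O(N)$. Let $k\le n$. The following hold w.h.p.*

(i) *After $\tilde O(nN+nk^{\omega-1})$ preprocessing, $\Psi^{-1}$ can be applied to one vector in time $\tilde O(nN/k+nk)$, and to $k$ vectors in time $\tilde O(nN+nk^{\omega-1})$.*

(ii) *All the numbers $c_i^T\Psi^{-1}b_i$ can be found in time $\tilde O(nN)$.*

**Proof.** Pad $\Psi$ with an identity matrix to order $rk$, where $r=\lceil n'/k\rceil$. Let $L$ be a square condenser. By Lemma 2.1 all leading minors of $L\Psi$ are nonzero.

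Put $Z=DL\Psi D$, with random $\delta_j$. By (b), both $K=[E,\dots,Z^{r-1}E]$ and the corresponding matrix $K'$ for $Z^T$ are nonsingular. The matrix $H=K'^TZK$ is block Hankel. Its blocks $E^TZ^jE$, $j<2r$, are found with $O(n)$ products. We have

$$\Psi^{-1}=DK\,H^{-1}\,K'^TDL.$$

Applying $K$ (by Horner's rule) or $K'^T$ to a vector takes $O(r)$ products. With (c) this gives (i).

For (ii) take $k=1$. With $O(n)$ products compute $DK$ and $L^TDK'$, and the inner products of their columns with all columns of $A$. This gives $c_i^TDK$ and $K'^TDLb_i$ for all $i$. By (c) each pair then costs $\tilde O(n)$, and $mn\le nN$. ∎

**Lemma 5.3.** *For $h\le k\le n$, Local$(T,h)$ runs in time $\tilde O(nN+nk^2)$ with classical matrix multiplication.*

**Proof.** Products with $\Phi_0$, $\Phi_1$ and $L^TL$ cost $\tilde O(N)$. Step 1 uses (a). By Lemma 5.2(i) with $\omega=3$, any $O(k)$ successive applications of $\Gamma$ or $\Gamma^T$ cost $\tilde O(nN+nk^2)$.

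The list has at most $2k$ vectors. To scan $v$, compute the inner products of $\Phi_1v$ with the first $d$ vectors. Reduce this $d$-tuple against the earlier ones by Gaussian elimination, and form $y$ if it reduces to zero. This costs $\tilde O(N+nk)$, plus at most one application of $\Gamma$.

Next compute $X^T\Phi_1X$, $\Gamma\Phi_1X$ and $\Gamma^T\Phi_1X$. With $O(nk^2)$ further operations, each of $R$ and $R_0-\Gamma$ is expressed as $X_1X_2^T$, where $X_1,X_2$ have $O(k)$ columns. All the numbers $c_i^TX_1X_2^Tb_i$ then take $O(k)$ products with $A^T$ and $O(mk)$ other operations. Lemma 5.2(ii) supplies the numbers $c_i^T\Gamma b_i$. ∎

**Lemma 5.4.** *For any $2\le k\le n$, Global can be run in time $\tilde O(n^2N/k+n^2k^{\omega-2})$.*

**Proof.** Let $V$ be a random $n'\times k$ matrix whose first two columns are $v_1,v_2$. Put $Z=-\Phi_0Y^{-1}$ and $\delta=\lceil n'/k\rceil$. Then $M=(zI-Z)Y$, so

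$$M^{-1}V=\sum_{j\ge0}Y^{-1}Z^jV\,z^{-j-1}.$$

Compute $Z^jV$, $Y^{-1}Z^jV$ and $V'^TZ^jV$ for the first $O(\delta)$ values of $j$. By Lemma 5.2(i) each value costs $\tilde O(nN+nk^{\omega-1})$. Find $Q$ by (d).

The relation $\sum Z^jVQ_j=0$ shows that $G=M^{-1}VQ$ is a polynomial matrix of degree less than $\delta$. It is obtained from the first $\delta$ terms of the series by $O(n/k)$ multiplications of $k\times k$ matrices of degree $\delta$. These cost $\tilde O(n^2k^{\omega-2})$.

Now $y_1=GQ^{-1}e_1$, where $e_1$ is the first unit vector. Find $Q^{-1}e_1$ by (e), and cut its numerator into $O(k)$ vectors of degree less than $\delta$. Multiplying $G$ by all of them at once again costs $\tilde O(n^2k^{\omega-2})$. Treat $y_2$ in the same way.

The numerators and denominators of $y_1,y_2$ have degree $O(n)$. So their inner products with all columns of $A$ take $O(n)$ products. Steps 2 and 3 cost $\tilde O(n)$ per pair, and step 4 uses Lemma 5.2(ii). These contribute $\tilde O(nN)$. ∎

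Combining the lemmas gives the main result.

**Theorem 5.1.** *Let $A$ be an $n\times m$ matrix of rank $n$ with paired columns and $N\ge m$ nonzero entries. A maximum matching can be found with probability at least $1-1/m$ in*

$$\tilde O\big(nN+n^{3/2}N^{3/4}\big)$$

*field operations, using only classical matrix multiplication. With matrix multiplication of exponent $\omega\in(2,3]$, it can be found with the same probability in*

$$\tilde O\big(nN+n^2N^{(\omega-2)/(\omega-1)}\big)$$

*field operations.*

**Proof.** The reduction in Section 2 costs $\tilde O(nN)$ by (a), and does not increase $n$.

In the main routine $k^2=O(N)$, so each call to Local costs $\tilde O(nN)$ by Lemma 5.3. By Lemma 5.1 there are $\tilde O(s)$ calls, and $s=O(1+n^{1/2}N^{-1/4})$. This gives the first bound.

The variant makes $O(\log m)$ calls to Global. Lemma 5.4 with $k=\min(n,\lceil N^{1/(\omega-1)}\rceil)$ gives the second bound.

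Only $m^{O(1)}$ events were asserted w.h.p. So for a large enough $\Omega$ they all hold with probability at least $1-1/(2m)$. Lemma 5.1 and Corollary 4.1 then give the success probability. A run that exceeds the time bound or meets an undefined operation is stopped, and counts as a failure. ∎

Linear matroid intersection is the case in which $A$ is the direct sum of two matrices, so it has the same bounds. Since $A$ is used only through products, $N$ may also be taken to be any number at least $m$ that bounds the cost of a product with $A$ or $A^T$.
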